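\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\sS}{\mathcal{S}}
\newcommand{\sT}{\mathcal{T}}
\newcommand{\sU}{\mathcal{U}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}

\title{Total Mass and Transcendentality in\\ Log-Concave Maximum Likelihood Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Grosdos, Heaton, Kubjas, Kuznetsova, Scholten and Sorea on transcendental heights of the log-concave maximum likelihood estimate. First, we give a short proof that some height is transcendental throughout an open ball of weights. The proof replaces the critical equations by the fact that a density integrates to one. It gives an open dense set of real weights and needs no assumption on volume. The theorem also characterizes algebraic heights for samples whose convex hull has volume one. We prove one implication of this characterization in general, and the other in three cases. Finally, we show that the latter implication is false in general, even for rational weights.
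\end{abstract}

\tableofcontents

\section{Introduction}

Shape constraints make it possible to estimate a density by maximum likelihood without fixing a parametric family. For the constraint of log-concavity, existence and uniqueness of the estimate in any dimension were established in~\cite{CSS} and extended to general distributions in~\cite{DSS}. The connection with regular subdivisions and secondary polytopes was developed in~\cite{RSU}. Transcendental number theory was applied to the likelihood equations of Gaussian mixtures in~\cite{ADS}, and to log-concave estimation in~\cite{GHKKSS}.

Throughout, $X=(x_1,\dots,x_n)$ consists of distinct points of $\Q^d$ whose convex hull $P$ has dimension $d\ge1$, and $\vol$ is Lebesgue measure. Given real weights $w=(w_1,\dots,w_n)$, the estimation problem is to
\begin{equation}\label{eq:mle}
\text{maximize }\ \sum_{i=1}^n w_i\log f(x_i)\ \text{ over log-concave probability densities $f$ on $\R^d$.}
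\end{equation}
The solution $\hat f$ is determined by its \emph{heights} $y_i^*=\log\hat f(x_i)$. We call a vector \emph{algebraic} if all its coordinates are algebraic numbers. Theorem~3.7 of~\cite{GHKKSS}, in the corrected form~\cite{Corr}, makes two assertions.
\begin{itemize}
\item[(A)] For $\vol(P)\ne1$, some open ball in $\R^n$ consists of weights whose height vector $y^*$ is not algebraic.
\item[(B)] For $\vol(P)=1$, the vector $y^*$ is algebraic if and only if $w$ belongs to the cone over the secondary polytope of $X$.
\end{itemize}

The argument given there selects an open set of weights inducing a maximal triangulation, using~\cite[Theorem~1.2]{RSU}. It writes the $n$ critical equations as $A(y)e^y=w$ and proves, by a degree count in the determinant, that $A$ is invertible over the field of rational functions. It then applies Lindemann's theorem to $e^y=A(y)^{-1}w$. This last step requires that $w$ be algebraic and that the rational functions can be evaluated at $y^*$. We know of no other earlier proof.

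\begin{example}\label{ex:motivating}
Our approach is to look only at the total mass. Take
\[
X=\big((-1,0),\,(-1,\tfrac13),\,(\tfrac12,0),\,(\tfrac12,\tfrac56),\,(\tfrac45,0)\big),
\qquad h(t,u)=\min\{t,\ (4-5t)/3\}.
\]
The line $t=\frac12$ cuts $P$ into a quadrilateral of area $\frac78$ and a triangle of area $\frac18$. The values of $h$ on $X$ are $(-1,-1,\frac12,\frac12,0)$. Using $s=h$ as a variable on the triangle, we find
\[
\int_Pe^h=\int_{-1}^{1/2}\frac{t+2}{3}\,e^t\,dt+\int_0^{1/2}se^s\,ds
=\tfrac12e^{1/2}+\big(e^0-\tfrac12e^{1/2}\big)=1.
\]
The mass is a linear combination of the exponentials of the heights, and the only surviving term comes from the height $0$. Must algebraic heights always include a zero? Can the cancellation seen here occur for a maximum likelihood estimate?
\end{example}

The answer to both questions is yes. The first answer gives our proof of (A): by the Lindemann--Weierstrass theorem, nonzero algebraic heights cannot produce mass one. It remains only to move the heights away from zero. The result is Theorem~\ref{thm:main}, which gives (A) on an open dense set of real weights, whatever the volume. Neither the matrix $A$ nor any control of the optimal subdivision is needed. We quote only the existence and uniqueness of the estimate and the Lindemann--Weierstrass theorem.

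The second answer means that \emph{assertion (B) is false as stated}, so we prove a corrected form. Theorem~\ref{thm:volone} gives the ``if'' direction in full. It gives the ``only if'' direction when the estimate has a unique mode, when $d=1$, and when $d=2$ and $w$ is algebraic. The first case covers every height vector at which the matrix $A$ of~\cite{GHKKSS} is defined. In Section~\ref{sec:counter} we show that the ``only if'' direction fails for real weights when $d=2$, and for rational weights in every dimension $d\ge3$. The proof of (A) is complete at the end of Section~\ref{sec:mass}.

\section{Tent functions and the Samworth body}

We recall the geometric setting, with the terminology of~\cite{RSU}.

\begin{definition}
The \emph{tent function} of $y\in\R^n$ is the concave piecewise affine function
\[
h_y(x)=\max\Big\{\sum_i\lambda_iy_i\ :\ \lambda_i\ge0,\ \sum_i\lambda_i=1,\ \sum_i\lambda_ix_i=x\Big\},\qquad x\in P.
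\]
Its maximal regions of linearity are its \emph{cells}. The \emph{Samworth body} is
\[
\sS=\Big\{y\in\R^n:\int_Pe^{h_y}\le1\Big\}.
\]
\end{definition}

The set $\sS$ is closed and convex, since $h_y(x)$ is convex in $y$ and $|h_y-h_z|\le\max_i|y_i-z_i|$.

A \emph{triangulation} $\Delta$ is a triangulation of $P$ with vertices among the $x_i$. We write $y^\Delta$ for the function that is affine on each simplex of $\Delta$ and equals $y_i$ at each vertex $x_i$ of $\Delta$. Always $y^\Delta\le h_y$. Equality holds for at least one $\Delta$, obtained by triangulating the upper faces of the convex hull of the points $(x_i,y_i)$.

A \emph{weight vector} is a vector $w\in\R^n_{\ge0}$ that is positive at the vertices of $P$. Without this positivity, some height would be $-\infty$. Rescaling $w$ does not change the solution of~\eqref{eq:mle}, and we call $w$ \emph{normalized} if $\sum_iw_i=1$. Densities are taken to be upper semicontinuous.

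\begin{theorem}[{\cite{CSS}, \cite[Theorem~2.2]{RSU}}]\label{thm:exist}
Problem~\eqref{eq:mle} has a unique solution. It vanishes outside $P$ and equals $e^h$ on $P$, where $h$ is a tent function.
\end{theorem}

Thus $h=h_{y^*}$ for $y^*=y^*(w)=(h(x_1),\dots,h(x_n))$. For $y\in\sS$, the density proportional to $e^{h_y}$ has log-likelihood at least $w\cdot y$. Hence $y^*$ maximizes $w\cdot y$ over $\sS$, and every maximizer $y$ has $h_y=h$. If all weights are positive, $y^*$ is the only maximizer.

We need two standard properties; compare~\cite[Remark~2.3 and Theorem~2.15]{DSS}.

\begin{lemma}\label{lem:basic}\leavevmode
\begin{enumerate}
\item[(a)] The map $w\mapsto y^*(w)$ is continuous on $\R^n_{>0}$.
\item[(b)] Let $w$ be normalized, with estimate $e^h$. If $g$ is continuous on $P$ and $h+tg$ is concave for all small $t>0$, then $\sum_iw_ig(x_i)\le\int_Pge^h$. Equality holds if $g$ is affine or $g=h$.
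\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose $w^k\to w$ while $y^*(w^k)$ stays at distance at least $\varepsilon>0$ from $y=y^*(w)$. Let $z^k\in\sS$ be the point at distance $\varepsilon$ from $y$ on the segment from $y$ to $y^*(w^k)$. Then $w^k\cdot z^k\ge w^k\cdot y$. A limit point of $(z^k)$ is therefore a second maximizer for $w$, which is impossible.

(b) Comparing $e^h$ with the density proportional to $e^{h+tg}$ gives $t\sum_iw_ig(x_i)\le\log\int_Pe^{h+tg}$. Divide by $t$ and let $t\downarrow0$. If $g$ is affine or $g=h$, the same applies to $-g$.
\end{proof}

\section{Transcendentality of the optimal heights}

In this section we read the equation $\int_Pe^h=1$ as a linear relation among exponentials. Its constant term gives (A). Its term of largest exponent gives the corrected form of (B).

\subsection{Total mass and transcendentality}\label{sec:mass}

\begin{theorem}\label{thm:main}
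The set
\[
\sU=\{w\in\R^n_{>0}\ :\ y_i^*(w)\ne0\text{ for all }i\}
\]
is open and dense in $\R^n_{>0}$. For every $w\in\sU$, some coordinate of $y^*(w)$ is transcendental. In particular, (A) holds, with no assumption on $\vol(P)$.
\end{theorem}

Since $\sU$ is invariant under scaling, it is also open and dense among the normalized weights. The proof uses the following classical result, see~\cite[Theorem~1.4]{Baker}.

\begin{theorem}[Lindemann--Weierstrass]\label{thm:LW}
The family $(e^a)_{a\in\overline{\Q}}$ is linearly independent over the field $\overline{\Q}$ of algebraic numbers.
\end{theorem}

To integrate over a simplex we use the recursion for divided differences of the exponential function, as in~\cite[Section~2.2]{CD}.

\begin{lemma}\label{lem:mass}
If $y$ is algebraic, then $\int_Pe^{h_y}$ is a $\overline{\Q}$-linear combination of $e^{y_1},\dots,e^{y_n}$.
\end{lemma}

\begin{proof}
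Let $J(a_0,\dots,a_k)=\int e^{t_0a_0+\dots+t_ka_k}\,dt_1\cdots dt_k$, where $t_0=1-t_1-\dots-t_k$ and the integral is over $t_0,\dots,t_k\ge0$. This function is symmetric, and $J(a,\dots,a)=e^a/k!$. For $a_0\ne a_1$, integration in $t_1$ gives
\begin{equation}\label{eq:rec}
J(a_0,a_1,a_2,\dots,a_k)=\frac{J(a_0,a_2,\dots,a_k)-J(a_1,a_2,\dots,a_k)}{a_0-a_1}.
\end{equation}
By induction, $J(a_0,\dots,a_k)$ is a combination of the $e^{a_j}$ with coefficients in $\Q(a_0,\dots,a_k)$. Choose $\Delta$ with $y^\Delta=h_y$. Summing over its $d$-simplices, whose volumes are rational, we get
\begin{equation}\label{eq:mass}
\int_Pe^{h_y}=\sum_{\sigma\in\Delta}d!\,\vol(\sigma)\,J(y_i:x_i\text{ a vertex of }\sigma).
\end{equation}
This has the required form.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $w\in\sU$. If $y^*$ were algebraic, Lemma~\ref{lem:mass} would express $e^0=1=\int_Pe^{h_{y^*}}$ as a $\overline{\Q}$-linear combination of exponentials of nonzero algebraic numbers. This contradicts Theorem~\ref{thm:LW}.

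By Lemma~\ref{lem:basic}(a), each set $Z_i=\{w:y_i^*(w)=0\}$ is closed in $\R^n_{>0}$. It remains to show that $Z_i$ contains no open ball. Suppose it does. Choose $w$ in the ball whose sample mean $m(w)=\sum_jw_jx_j/\sum_jw_j$ differs from $x_i$. Increase $w_i$ slightly to get $w'$ in the same ball. Both $y=y^*(w)$ and $y'=y^*(w')$ have $i$-th coordinate zero, so
\[
w\cdot y'=w'\cdot y'\ge w'\cdot y=w\cdot y.
\]
Uniqueness gives $y'=y$. By Lemma~\ref{lem:basic}(b), both $m(w)$ and $m(w')$ equal the mean of the density $e^{h_y}$. But $m(w')$ lies strictly between $m(w)$ and $x_i$, a contradiction.
\end{proof}

\begin{remark}
The argument in~\cite{GHKKSS} uses only the two-term case of Theorem~\ref{thm:LW}, but it needs algebraic weights. For all real weights in a ball, longer relations are inherent in the statement. Already for $X=(0,2)$, assertion (A) says that an arc of the curve $2e^{y_1}-2e^{y_2}=y_1-y_2$ has no algebraic point.
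\end{remark}

\subsection{Configurations of volume one}

\begin{definition}
For a triangulation $\Delta$, let $\phi^\Delta_i$ be the total volume of its $d$-simplices having $x_i$ as a vertex. The \emph{secondary polytope} $\Sigma(X)$ is the convex hull of the vectors $\phi^\Delta\in\R^n$.
\end{definition}

Part (a) of the next theorem is known from~\cite[Theorem~3.7 and Corollary~3.9]{RSU}. We include a direct proof.

\begin{theorem}\label{thm:volone}
Let $\vol(P)=1$ and let $w$ be a weight vector, with estimate $e^h$.
\begin{enumerate}
\item[(a)] We have $y^*=0$ if and only if $w$ lies in the cone over $\Sigma(X)$.
\item[(b)] If $y^*$ is algebraic, then $y^*=0$ in each of the following cases:
\begin{enumerate}
\item[(i)] $h$ attains its maximum at only one point;
\item[(ii)] $d=1$;
\item[(iii)] $d=2$ and $w$ is algebraic.
\end{enumerate}
\end{enumerate}
Thus the ``if'' direction of (B) always holds, and all of (B) holds in cases (i)--(iii).
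\end{theorem}

\begin{proof}
We may assume that $w$ is normalized.

(a) We have $\phi^\Delta\cdot y=(d+1)\int_Py^\Delta$. So the polytope $\Sigma(X)/(d+1)$ consists of normalized vectors, and its support function is $y\mapsto\int_Ph_y$. Hence $w$ lies in the cone over $\Sigma(X)$ exactly when
\begin{equation}\label{eq:support}
w\cdot y\le\int_Ph_y\qquad\text{for all }y\in\R^n.
\end{equation}
If $y^*=0$, then Lemma~\ref{lem:basic}(b) with $g=h_y$ gives~\eqref{eq:support}. Conversely, \eqref{eq:support} gives $w\cdot y\le\int_P(e^{h_y}-1)\le0$ for all $y\in\sS$. Then $0\in\sS$ is a maximizer, so $h=0$.

(b) Let $M=\max h=\max_iy_i^*$. If $M\le0$, then $\int_Pe^h=1=\vol(P)$ forces $h=0$. Suppose $M>0$. Choose $\Delta$ with $(y^*)^\Delta=h$, and call a vertex of height $M$ a \emph{top} vertex. By~\eqref{eq:rec}, a simplex $\sigma$ with no top vertex contributes nothing to the coefficient of $e^M$ in~\eqref{eq:mass}. A simplex with one top vertex and other heights $a_1,\dots,a_d<M$ contributes
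\[
\frac{d!\,\vol(\sigma)}{(M-a_1)\cdots(M-a_d)}>0.
\]
In case (i) there are no other simplices. In case (ii) a segment with two top vertices contributes its length. In both cases $e^M$ has a positive coefficient in an expansion of $1=e^0$, contradicting Theorem~\ref{thm:LW}.

In case (iii), consider $F(s)=\int_Pe^{sh}$ for $s>0$. By~\eqref{eq:rec} and~\eqref{eq:mass}, $F(s)=\sum_ac_a(s)e^{sa}$, where $a$ runs over the distinct heights and each $c_a$ is a polynomial in $1/s$ over $\overline{\Q}$. A triangle $\sigma$ with three, two or one top vertices contributes to $c_M(s)$, respectively,
\[
\vol(\sigma),\qquad 2\vol(\sigma)\Big(\frac1{s\delta}-\frac1{s^2\delta^2}\Big),\qquad\frac{2\vol(\sigma)}{s^2\delta\delta'}.
\]
Here $\delta,\delta'>0$ are the differences between $M$ and the remaining heights. Write $c_M(s)=\alpha+\beta/s+\gamma/s^2$, so that $\alpha,\beta\ge0$.

Now $F(1)=1$, and $F'(1)=w\cdot y^*$ by Lemma~\ref{lem:basic}(b). Both numbers are algebraic, so Theorem~\ref{thm:LW} gives $c_M(1)=c_M'(1)=0$. Hence $2\alpha+\beta=2c_M(1)+c_M'(1)=0$, and no triangle has two or three top vertices. But then $c_M(1)>0$, a contradiction.
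\end{proof}

\begin{remark}
The entries of the matrix $A$ in~\cite{GHKKSS} have the differences $y_i-y_j$ along the edges of $\Delta$ in their denominators. If none of these vanishes at $y^*$, then case (i) applies. Indeed, the maximizers of $h$ form a convex subcomplex of $\Delta$, which is a single vertex if it contains no edge.
\end{remark}

\section{Constructing algebraic solutions}\label{sec:counter}

We now show that cases (ii) and (iii) of Theorem~\ref{thm:volone} do not extend to higher dimensions. We choose the density first and find the weights afterwards.

\subsection{Weights for a prescribed tent function}

The weights below are those of~\cite[Lemma~3.4 and Theorem~3.7]{RSU}. What we add is a criterion for some of them to be rational.

\begin{lemma}\label{lem:weights}
Let $h$ be a tent function with $\int_Pe^h=1$ such that every $x_i$ is a vertex of a cell. Put $y_i=h(x_i)$, and let $V$ be the space of continuous functions on $P$ that are affine on each cell.
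\begin{enumerate}
\item[(a)] There is a normalized $w\in\R^n_{>0}$ with $y^*(w)=y$.
\item[(b)] If $V$ is spanned by functions $g$ for which all $g(x_i)$ and $\int_Pge^h$ are rational, then $w$ can be chosen rational.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\sT$ be the nonempty set of triangulations $\Delta$ with $y^\Delta=h$. Each of them triangulates every cell, and so uses every $x_i$. For $\Delta\in\sT$, define $w^\Delta$ by
\[
w^\Delta\cdot z=\int_Pz^\Delta e^h\qquad\text{for all }z\in\R^n.
\]
These vectors are positive and normalized. Let $W$ be their convex hull. For $w\in W$ and $z\in\sS$,
\[
w\cdot z-w\cdot y\le\int_P(h_z-h)e^h\le\int_P(e^{h_z}-e^h)\le0.
\]
Thus $y^*(w)=y$ for all $w\in W$.

(b) Let $N$ be the space of $z\in\R^n$ such that $w\cdot z$ is constant on $W$. We claim that $N=\{g|_X:g\in V\}$. If $z=g|_X$ with $g\in V$, then $z^\Delta=g$ for all $\Delta\in\sT$. So $z\in N$, and the constant is $\int_Pge^h$.

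Conversely, let $z\in N$. There are finitely many triangulations, so one of them, say $\Gamma$, satisfies $(y+\varepsilon z)^\Gamma=h_{y+\varepsilon z}$ along a sequence $\varepsilon\downarrow0$. Passing to the limit shows that $\Gamma\in\sT$. For these $\varepsilon$ and every $\Delta\in\sT$,
\[
h+\varepsilon z^\Gamma=h_{y+\varepsilon z}\ge h+\varepsilon z^\Delta.
\]
So $z^\Gamma$ is concave on each cell and dominates each $z^\Delta$. Since $z\in N$, these functions have the same integral against $e^h$, and hence all equal one function $g$. The same argument for $-z$ shows that $-g$ is concave on each cell. Thus $g\in V$ and $z=g|_X$, proving the claim.

The affine hull of $W$ is therefore cut out by the equations $\sum_iw_ig(x_i)=\int_Pge^h$, with $g$ in a spanning set of $V$. By hypothesis these equations can be taken rational. Rational points are then dense in the affine hull, and one of them lies in the relative interior of $W$.
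\end{proof}

\subsection{Two cells in three dimensions}

\begin{theorem}\label{thm:counter}
For every $d\ge3$ there are a configuration $X\subset\Q^d$ with $\vol(P)=1$ and positive rational weights $w$ for which the set of optimal heights is $\{-1,0,\frac14\}$. These weights lie outside the cone over $\Sigma(X)$, so (B) fails.
\end{theorem}

The cancellations come from $L(s)=s^2-4s+2$, which is twice the second Laguerre polynomial. We use $L(s)=(2-s)-s(3-s)$ and the identities
\begin{equation}\label{eq:anti}
L(s)e^{-s}=\big((2s-s^2)e^{-s}\big)',\quad
s(2-s)e^{-s}=(s^2e^{-s})',\quad
s^2(3-s)e^{-s}=(s^3e^{-s})'.
\end{equation}

\begin{proof}
Let $d=3$. For $p,q,r\ge0$, the polygon
\[
K(p,q,r)=\{(a+c,\,b+c):|a|\le p/2,\ |b|\le q/2,\ |c|\le r/2\}
\]
is symmetric about the origin and has area $pq+pr+qr$. Define $p(t),q(t),r(t)$ by linear interpolation in the table
\[
\renewcommand{\arraystretch}{1.2}
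\begin{array}{c|cccc}
t&-1&0&1/4&16/11\\\hline
p&1&1&1&5/53\\
q&2&3&3&143/53\\
r&0&1&5/4&65/53
\end{array}
\]
All three functions are nonnegative and concave. Hence
\[
Q=\{(t,u,v):-1\le t\le\tfrac{16}{11},\ (u,v)\in K(p(t),q(t),r(t))\}
\]
is a convex rational polytope, being a linear image of one in the variables $(t,a,b,c)$. On $Q$ take
\[
h=\min\{t,\ (16-11t)/53\}.
\]
Its two cells meet in the plane $t=\frac14$. Their vertices are rational and lie over the four values of $t$ in the table, where $h$ equals $-1,0,\frac14,0$.

We parametrize the three slabs between these values by $s$, and record the area of the cross-section:
\[
\renewcommand{\arraystretch}{1.5}
\begin{array}{c|c|c|c|l}
t&\text{range of }s&h&(p,q,r)&\text{area}\\\hline
-1-s&[-1,0]&-1-s&(1,\,2-s,\,-s)&A_1=L(s)\\
\frac14-s&[0,\frac14]&\frac14-s&(1,\,3,\,\frac54-s)&A_2=4(2-s)\\
\frac14+\frac{53}{11}s&[0,\frac14]&\frac14-s&(1-\frac{192s}{53},\,3-\frac{64s}{53},\,\frac54-\frac{5s}{53})&A_3=A_2-\frac{256}{53}s(3-s)
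\end{array}
\]
Since $A_2+\frac{53}{11}A_3=\frac{256}{11}L$, we obtain from~\eqref{eq:anti}
\begin{align*}
\vol(Q)&=\int_{-1}^0L+\frac{256}{11}\int_0^{1/4}L=\frac{13}3+\frac{292}{33}=\frac{145}{11},\\
\int_Qe^h&=\Big[(2s-s^2)e^{-1-s}\Big]_{-1}^0+\frac{256}{11}\Big[(2s-s^2)e^{1/4-s}\Big]_0^{1/4}=3+\frac{112}{11}=\frac{145}{11}.
\end{align*}

The space $V$ is spanned by $1,u,v,t,h$. The integrals of $ue^h$ and $ve^h$ vanish by symmetry. On each slab, each of $t$ and $h$ is a constant plus a rational multiple of $s$. The constant is $-1$ on the first slab, which has mass $3$. It is $\frac14$ on the other two, which together have mass $\frac{112}{11}$. So $\int_Qte^h$ and $\int_Qhe^h$ are rational provided that each $\int sA_j(s)e^h\,ds$ is rational.

Each $sA_j$ is a rational combination of $s(2-s)$ and $s^2(3-s)$. By~\eqref{eq:anti}, the integrand has an antiderivative $(\lambda s^2+\mu s^3)e^h$ with $\lambda,\mu\in\Q$. At one end of each slab $s=0$, and at the other $h=0$. The integrals are therefore rational.

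Let $P$ be the image of $Q$ under multiplication of the coordinate $u$ by $\frac{11}{145}$, and let $X$ be the set of vertices of its two cells. Then $\vol(P)=\int_Pe^h=1$, and Lemma~\ref{lem:weights}(b) gives positive rational weights with estimate $e^h$. As $h\ne0$, Theorem~\ref{thm:volone}(a) places these weights outside the cone over $\Sigma(X)$.

For $d>3$, use $P\times[-\frac12,\frac12]^{d-3}$ with the same $h$. The space $V$ gains only the new coordinate functions, and their integrals against $e^h$ vanish.
\end{proof}

\begin{remark}
Some weights must be excluded in Theorem~\ref{thm:main} even when $\vol(P)\ne1$. The first slab of $Q$, with $u$ divided by $3$, has volume $\frac{13}9$ and carries the density $e^t$. By the same computation and Lemma~\ref{lem:weights}(b), this density is the estimate for some rational weights on the vertices. Its heights are $-1$ and $0$.
\end{remark}

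\subsection{Two cells in two dimensions}

\begin{example}
We can now answer the second question of Example~\ref{ex:motivating}. There $\vol(P)=\int_Pe^h=1$, and the five sample points are the vertices of the two cells. Lemma~\ref{lem:weights}(a) gives positive real weights with
\[
y^*=(-1,-1,\tfrac12,\tfrac12,0).
\]
By Theorem~\ref{thm:volone}(a), these weights lie outside the cone over $\Sigma(X)$. Thus (B) fails already for five points in the plane. By Theorem~\ref{thm:volone}(b)(iii), every weight vector producing these rational heights has a transcendental coordinate.
\end{example}

\begin{thebibliography}{9}

\bibitem{ADS}
C.~Am\'endola, M.~Drton, and B.~Sturmfels.
Maximum likelihood estimates for Gaussian mixtures are transcendental.
In \emph{Mathematical Aspects of Computer and Information Sciences (MACIS 2015)}. Springer, 2016. arXiv:1508.06958.

\bibitem{Baker}
A.~Baker.
\emph{Transcendental Number Theory}.
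Cambridge University Press, 1990.

\bibitem{CD}
M.~L. Cule and L.~D\"umbgen.
On an auxiliary function for log-density estimation.
Technical Report 71, University of Bern, 2008. arXiv:0807.4719.

\bibitem{CSS}
M.~Cule, R.~Samworth, and M.~Stewart.
Maximum likelihood estimation of a multi-dimensional log-concave density.
\emph{Journal of the Royal Statistical Society, Series B}, 72:545--607, 2010.

\bibitem{DSS}
L.~D\"umbgen, R.~Samworth, and D.~Schuhmacher.
Approximation by log-concave distributions, with applications to regression.
\emph{Annals of Statistics}, 39:702--730, 2011.

\bibitem{GHKKSS}
A.~Grosdos, A.~Heaton, K.~Kubjas, O.~Kuznetsova, G.~Scholten, and M.-\c{S}. Sorea.
Exact solutions in log-concave maximum likelihood estimation.
\emph{Advances in Applied Mathematics}, 143:102448, 2023. arXiv:2003.04840.

\bibitem{Corr}
A.~Grosdos, A.~Heaton, K.~Kubjas, O.~Kuznetsova, G.~Scholten, and M.-\c{S}. Sorea.
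Corrigendum to ``Exact solutions in log-concave maximum likelihood estimation''.
\emph{Advances in Applied Mathematics}, 2025.

\bibitem{RSU}
E.~Robeva, B.~Sturmfels, and C.~Uhler.
Geometry of log-concave density estimation.
\emph{Discrete \& Computational Geometry}, 61:136--160, 2019. arXiv:1704.01910.

\end{thebibliography}

\end{document}
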